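# Almost Linear-Time Approximate MAP in Bayesian Networks with Bounded Treewidth, Bounded Cardinality and Low Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding the most probable explanation of evidence in a Bayesian network (MAP) is hard even when treewidth and cardinality are small, because the intermediate variables must be summed out. Kwisthout's Most Frugal Explanation heuristic rests on the idea that one should pay only for the intermediate variables that are relevant to the explanation. The heuristic must be told which variables these are, and it has no guarantee relative to MAP. We prove that, for bounded treewidth and cardinality, the idea holds for MAP itself. The *joint relevance* $\rho$ of the intermediate variables is the logarithm of the factor by which observing them would raise the probability of explaining the evidence correctly. For fixed treewidth, cardinality and $\epsilon$, we give a deterministic algorithm that finds an explanation within a factor $1-\epsilon$ of optimal in a network of $n$ variables, using $n\cdot(\rho+\log n)^{O(1)}$ arithmetic operations. The hidden exponent is exponential in the treewidth. The algorithm needs no information about relevance, and it is almost linear whenever $\rho=n^{o(1)}$. Approximate MAP is thus fixed-parameter tractable in treewidth, cardinality, $1/\epsilon$ and $\rho$. Under the Exponential Time Hypothesis, none of these four parameters can be dropped.

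*Keywords:* Bayesian Abduction, Marginal MAP, Relevance, Approximation Schemes, Parameterized Complexity

## 1. Introduction

To explain observations in a Bayesian network, one usually looks for the joint value assignment to a set of hypothesis variables that has the highest posterior probability. This is the MAP problem. Much of its difficulty comes from the *intermediate* variables, which are neither observed nor part of the explanation. Without them, bounded treewidth and cardinality give a linear-time algorithm. With them, the problem is NP-hard already in binary polytrees [5, 16].

Yet in many networks few intermediate variables have any bearing on the answer [8]. Kwisthout [12] built the Most Frugal Explanation (MFE) heuristic on this observation. The user divides the intermediate variables into relevant and irrelevant ones. The former are summed out, the latter are sampled, and the explanation that wins for most samples is returned. The aim was a form of abduction that is tractable, that can take the whole network into account, and that stays close to the MAP explanation. Closeness to MAP, however, was supported by simulations only. The cost grows exponentially with the number of relevant variables. Moreover, deciding whether a variable is relevant is NP-hard [12], and estimating relevance proved expensive in later experiments [13]. This leaves the underlying question open: *does low relevance make it easier to find an explanation that is provably almost the most probable one?*

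The known guarantees depend on other properties of the network. For bounded treewidth and cardinality, MAP is tractable if the best explanation has a high probability [3, 11], but that probability is typically exponentially small in the number of explanation variables. De Campos [5] gave a fully polynomial approximation scheme for bounded treewidth and cardinality; see also [14]. The degree of its polynomial grows exponentially with the treewidth. Park and Darwiche [15] compute an upper bound on the MAP probability and use it in a branch-and-bound search, which has no polynomial guarantee.

We answer the question positively for networks of bounded treewidth and cardinality. Let $n$ be the number of variables, and let $\rho$ be the joint relevance of the intermediate variables (Definition 1). Our results are the following.

1. For fixed treewidth, cardinality and $\epsilon$, an explanation with at least $1-\epsilon$ times the maximum posterior probability can be found with $n\cdot(\rho+\log n)^{O(1)}$ arithmetic operations (Theorem 4). The treewidth affects only the exponent of $\rho+\log n$. The algorithm is not told $\rho$ or which variables are relevant.

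2. Under the same conditions, the cost is *polynomial* in the number of relevant variables. This holds if one counts the variables with non-zero intrinsic relevance in the sense of [12]. It also holds for any relevant/irrelevant partition, with a further polynomial dependence on $\log(1/d)$, where $d$ is a weighted form of the decisiveness of [12] (Corollary 5).

3. Treewidth, cardinality, precision and relevance are all needed for fixed-parameter tractability, assuming the Exponential Time Hypothesis. Unweighted decisiveness cannot take the place of relevance (Theorem 9).

To our knowledge, this is the first fixed-parameter approximation scheme for MAP that allows arbitrarily many explanation and intermediate variables together with an exponentially improbable best explanation.

Like the scheme of [5], our algorithm keeps one partial explanation from each group of similar ones. That scheme allows for an error at each of $n$ steps, so it needs a precision of about $1/n$. We first use the bound of [15] to turn the network into a branching process in which an explanation succeeds with some probability. We then show that errors in this process accumulate only polylogarithmically. For this we adapt the *coin theorem* for branching programs of small width, due to Brody and Verbin [4] and sharpened by Steinberger [19] and by Steinke, Vadhan and Wan [20]. The work lies in carrying that bound over to trees and to relative errors in very small probabilities.

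Section 2 fixes notation. Section 3 defines joint relevance and proves the main theorem. Section 4 shows that each parameter is needed, and Section 5 concludes. The proof of the variation bound behind our error analysis is in the Appendix.

## 2. Preliminaries

This section recalls the MAP problem, the form of variable elimination that we use, and some notions from complexity theory. We write $\log$ for the binary and $\ln$ for the natural logarithm.

### 2.1. Bayesian networks and explanations

A Bayesian network $\mathcal B$ consists of a directed acyclic graph on $n$ discrete variables and a table of rational conditional probabilities for each variable given its parents. The joint distribution $\Pr$ is the product of these tables. The *cardinality* $c\ge2$ bounds the number of values of any variable.

The variables are partitioned into evidence variables $\mathbf E$, explanation variables $\mathbf H\ne\varnothing$, and intermediate variables $\mathbf I$. Bold lower case letters denote joint value assignments. The evidence $\mathbf e$ satisfies $\Pr(\mathbf e)>0$. We put
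$$P^*=\max_{\mathbf h}\Pr(\mathbf h,\mathbf e),\qquad p=P^*/\Pr(\mathbf e).$$
Ties in an argmax are broken by a fixed order. We study the following problem.

**Approximate MAP**
**Instance:** A Bayesian network $\mathcal B$ with a partition $(\mathbf E,\mathbf H,\mathbf I)$, evidence $\mathbf e$, and a rational number $0<\epsilon\le1/2$.
**Output:** An assignment $\mathbf h$ to $\mathbf H$ with $\Pr(\mathbf h,\mathbf e)\ge(1-\epsilon)P^*$.

### 2.2. Elimination trees

By *treewidth* we mean the treewidth of the moral graph after the evidence variables have been deleted. Fix an elimination order of width $t$ for this graph. It need not eliminate $\mathbf I$ before $\mathbf H$. For fixed $t$, such an order can be found in linear time [2]. Throughout, $k=c^{t+1}$.

We use the bucket tree of the order [6]. Its nodes are the unobserved variables. The *separator* $\mathbf S_v$ consists of the neighbors of $v$ at the moment of its elimination. The parent of $v$ is the member of $\mathbf S_v$ that is eliminated first. After substituting $\mathbf e$, we assign each table to the first of its variables to be eliminated. We write $\phi_v$ for the product of the tables assigned to $v$.

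We add a root above the nodes with empty separator and give it the tables that have become constant. Below each node $v$ with more than two children we insert a cascade of dummy nodes, with separator $\mathbf S_v\cup\{v\}$ and $\phi=1$, so that every node has at most two children. The root and the dummy nodes are treated as intermediate variables with a single value. The tree now has $N\le2n+1$ nodes.

A *state* of $v$ is an assignment to $\mathbf S_v$. Every node has at most $k$ states, and the root has one. A state $s$ and a value $x$ of $v$ together determine a state $s_w$ of each child $w$.

Given $\mathbf h$, call every value of an intermediate node *admissible*. At an explanation node, only the value prescribed by $\mathbf h$ is admissible. Variable elimination computes
$$\mu_v^{\mathbf h}(s)=\sum_{x\text{ admissible}}\phi_v(s,x)\prod_{w\text{ child of }v}\mu_w^{\mathbf h}(s_w),\tag{1}$$
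and the value at the root is $\Pr(\mathbf h,\mathbf e)$.

Define $u_v(s)$ by the same recursion, except that at explanation nodes we take the maximum over all values $x$. Then $u_v$ does not depend on $\mathbf h$, and $\mu_v^{\mathbf h}\le u_v$. The value $U$ at the root is the upper bound of Park and Darwiche [15]. It results from applying sums and maxima to $\Pr(\mathbf h,\mathbf i,\mathbf e)$ in the order of elimination. Moving a maximum inside a sum can only increase the result, so
$$P^*\le U\le\sum_{\mathbf i}\max_{\mathbf h}\Pr(\mathbf h,\mathbf i,\mathbf e).\tag{2}$$

### 2.3. Complexity theory

A problem is *fixed-parameter tractable* for a set of parameters if it can be solved in time $f\cdot|x|^{O(1)}$, where $|x|$ is the input size and $f$ depends only on the parameters [7]. Our upper bounds count arithmetic operations and comparisons, after the evidence has been substituted into the tables. The lengths of the numbers involved are discussed in the proof of Theorem 4.

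The Exponential Time Hypothesis (ETH), combined with sparsification [10], gives a constant $\zeta>0$ such that 3-SAT with $M$ clauses cannot be solved in time $O(2^{\zeta M})$. It implies $\mathsf P\ne\mathsf{NP}$.

## 3. Joint Relevance and Approximate MAP

Suppose that we could observe the intermediate variables before committing to an explanation. The probability of giving the right explanation would rise from $p$ to $\sum_{\mathbf i}\max_{\mathbf h}\Pr(\mathbf h,\mathbf i\mid\mathbf e)$. We measure relevance by the size of this gain.

**Definition 1.** The *joint relevance* of the intermediate variables is
$$\rho=\log\frac{\sum_{\mathbf i}\max_{\mathbf h}\Pr(\mathbf h,\mathbf i,\mathbf e)}{P^*}.$$

In information flow analysis this quantity is known as min-entropy leakage [18]. It is non-negative. It is zero exactly when one explanation is optimal for every $\mathbf i$, however strongly $\mathbf H$ and $\mathbf I$ depend on each other.

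**Example 2** (Network from [12]). Let $I$ be uniform on three values. Given these values, let the distributions of $H$ be $(0.4,0.3,0.3)$, $(0.4,0.3,0.3)$ and $(0.1,0.6,0.3)$. The MAP explanation is the second value of $H$, with probability $0.4$. A vote over the values of $I$ selects the first, with probability $0.3$. The joint relevance is $\log\frac{1.4/3}{0.4}\approx0.22$. So voting can give the wrong answer even when $\rho$ is small.

### 3.1. Relevance

We first relate $\rho$ to the parameters of [12]. The *intrinsic relevance* of $I\in\mathbf I$ is the fraction of assignments to $\mathbf I\setminus\{I\}$ for which $\operatorname{argmax}_{\mathbf h}\Pr(\mathbf h,\mathbf i,\mathbf e)$ varies with the value of $I$.

Let $\mathbf I=\mathbf I^+\cup\mathbf I^-$ be any partition. Each assignment $\mathbf i^-$ *votes* for $\operatorname{argmax}_{\mathbf h}\Pr(\mathbf h,\mathbf i^-,\mathbf e)$. In [12] the assignment $\mathbf i^-$ is drawn uniformly. We call the probability that two independent votes of this kind agree the *uniform decisiveness*. In a *weighted vote*, $\mathbf i^-$ is instead drawn with probability proportional to $\max_{\mathbf h}\Pr(\mathbf h,\mathbf i^-,\mathbf e)$. Table 1 lists the resulting parameters.

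| Parameter | Description |
|---|---|
| $m$ | The number of intermediate variables with non-zero intrinsic relevance. |
| $\lvert\mathbf I^+\rvert$ | The number of variables designated as relevant in a partition. |
| Decisiveness $d$ | The probability that two independent weighted votes agree. |
| Spread $\bar d$ | The expected Hamming distance between two independent weighted votes. |
| $p$ | The posterior probability of the MAP explanation. |

Table 1: Parameters that bound the joint relevance.

**Proposition 3.** *For every network and every partition $\mathbf I=\mathbf I^+\cup\mathbf I^-$, the joint relevance is at most each of*
$$m\log c,\qquad|\mathbf I^+|\log c+\log\frac1d,\qquad|\mathbf I^+|\log c+1+2\bar d\log(nc),\qquad\log\frac1p.$$

*Proof.* Let $W=\sum_{\mathbf i^-}\max_{\mathbf h}\Pr(\mathbf h,\mathbf i^-,\mathbf e)$, and let $q(\mathbf h)$ be the probability that a weighted vote goes to $\mathbf h$. Summing over the assignments that vote for $\mathbf h$ gives $\Pr(\mathbf h,\mathbf e)\ge q(\mathbf h)W$. The numerator in Definition 1 is at most $c^{|\mathbf I^+|}W$. Hence
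$$\rho\le|\mathbf I^+|\log c+\log\big(1/\max\nolimits_{\mathbf h}q(\mathbf h)\big).$$

For the first bound take $\mathbf I^+=\varnothing$. Changing variables of zero intrinsic relevance one at a time never changes the vote. So at most $c^m$ explanations receive votes, and $\max q\ge c^{-m}$.

For the second bound, $d=\sum_{\mathbf h}q(\mathbf h)^2\le\max q$.

For the third, some explanation has expected distance at most $\bar d$ from a weighted vote. By Markov's inequality, the explanations within distance $2\bar d$ of it carry at least half of the weight. There are at most $(nc)^{2\bar d}$ of them.

The last bound holds because the numerator in Definition 1 is at most $\Pr(\mathbf e)$. □

We can now state the main result.

**Theorem 4.** *Given an elimination order of width $t$, Approximate MAP can be solved deterministically with*
$$n\cdot\big(2+\rho+\log(n/\epsilon)\big)^{O(k^3)}\cdot\epsilon^{-O(k^2)}$$
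*operations, where $k=c^{t+1}$ and the hidden constants are absolute. The algorithm is not given $\rho$. The bound remains valid if $\rho$ is replaced by the gap $g=\log(U/P^*)\le\rho$ of the Park–Darwiche bound.*

**Corollary 5.** *For fixed $c$, $t$ and $\epsilon$, Approximate MAP takes $n\cdot(y+\log n)^{O(1)}$ operations, where $y$ is any of*
$$\rho,\qquad m,\qquad|\mathbf I^+|+\log(1/d),\qquad|\mathbf I^+|+\bar d,\qquad\log(1/p),$$
*for any partition of $\mathbf I$. This is $n^{1+o(1)}$ if $y=n^{o(1)}$. For each choice of $y$, the problem is fixed-parameter tractable for $\{c,t,1/\epsilon,y\}$.*

*Proof.* Combine Theorem 4 with Proposition 3. For the last statement, note that $(1+\log n)^a\le f(a)\,n$ for a suitable function $f$. □

The next three subsections prove Theorem 4.

### 3.2. Explanations and branching processes

For a node $v$, a state $s$ and a value $x$, put
$$\psi_v(s,x)=\frac{\phi_v(s,x)\prod_wu_w(s_w)}{u_v(s)},$$
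with $\psi_v(s,x)=0$ if $u_v(s)=0$. For every $\mathbf h$, the sum of $\psi_v(s,x)$ over the admissible $x$ is at most 1.

An explanation therefore defines a random process that runs from the root to the leaves. A node in state $s$ draws the admissible value $x$ with probability $\psi_v(s,x)$, and *fails* with the remaining probability. If it draws $x$, each child $w$ receives the state $s_w$, and the children continue independently.

Let $b_v^{\mathbf h}(s)$ be the probability that no node in the subtree of $v$ fails, given that $v$ has state $s$. Induction on (1) gives $\mu_v^{\mathbf h}=u_vb_v^{\mathbf h}$. Thus the probability that the whole process succeeds is
$$F(\mathbf h)=\Pr(\mathbf h,\mathbf e)/U.$$
Its maximum is $F^*=2^{-g}$, and $g\le\rho$ by (2). Low relevance means that the best explanation has a good chance of success, however improbable it is in the network.

We cut the tree into heavy paths [17]. Each internal node designates a child with a largest subtree as *heavy*. The other child, if there is one, is *light*. The edges to heavy children form disjoint paths, each of which ends in a leaf. The *depth* of a path is the number of edges to light children between the root and its top node. It is at most $\log N$.

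Along a path, the process is a Markov chain. For a node $v$ with heavy child $v'$ and light child $w$, define
$$A_v^{\mathbf h}(s,s')=\sum_{x\text{ admissible},\ s_{v'}=s'}\psi_v(s,x)\,b_w^{\mathbf h}(s_w).\tag{3}$$
The last factor is omitted if there is no light child. If $v$ is a leaf, every admissible value leads to a single state *ok*. We add an absorbing state *failed*, which receives the missing probability of each row. This gives stochastic matrices with at most $k+1$ rows and columns. The product of the matrices along a path with top node $v$ has the entry $b_v^{\mathbf h}(s)$ at position $(s,\textit{ok})$.

For $r=0,\dots,\lceil\log N\rceil$, cut every path from the top into *segments of level $r$*. These have $2^r$ nodes each, except that the last may be shorter. A segment *controls* the explanation variables among its nodes and in the subtrees of their light children. The *matrix of a segment* is the product of the matrices of its nodes. It depends only on the variables that the segment controls.

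### 3.3. Sensitivity

Multiplying $N$ matrices, each with relative error $\delta$, can in general give a relative error of $N\delta$. For stochastic matrices of small dimension the error is far smaller. The reason is that the conditional probability of the final outcome cannot move much in total.

**Lemma 6.** *Let $X_0,\dots,X_M$ be a Markov chain, not necessarily homogeneous, with $M\le N$ and $X_0$ fixed. Suppose each $X_j$ takes at most $K$ values. Let $Z\in[0,1]$ be a function of $X_M$, and put $Y_j=\mathbb E[Z\mid X_0,\dots,X_j]$. If $\tau>0$ and $\ell\ge\max\{1,\ln(N^2/\tau)\}$, then*
$$\sum_{j=1}^M\mathbb E|Y_j-Y_{j-1}|\le(56\ell)^{K-1}(\mathbb EZ+\tau).$$

This is a variant of the bound $O(\log M)^{K-2}$ on the level-one Fourier mass of branching programs of width $K$ [20, Theorem 1.5]. We need arbitrary transition probabilities and a bound proportional to $\mathbb EZ+\tau$, so the Appendix gives a full proof.

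The next lemma expresses the effect of a perturbation as a change of *exponent*. In this form it can be applied to many subtrees at once.

**Lemma 7.** *Let $A_1,\dots,A_M$ and $A'_1,\dots,A'_M$, with $M\le N$, be the transition matrices of two Markov chains on the same state sets, each of size at most $k+1$. Suppose that, entry by entry,*
$$|A'_j-A_j|\le\delta\,\big(\min\{A_j,A'_j\}+\sigma\big).\tag{4}$$
*Let $\tau\ge N(k+1)\sigma>0$, let $\ell$ be as in Lemma 6, and suppose $\gamma=\delta(1+(56\ell)^k)\le1/4$. Let $z$ and $z'$ be the probabilities that the two chains go from a given initial state to a given set of final states. Then*
$$z'\ge z^{1+4\gamma}-\tau.$$

*Proof.* For $\theta\in[0,1]$ consider the chain with matrices $A_j^\theta=(1-\theta)A_j+\theta A'_j$. Let $\pi_j$ be its distribution at time $j$. Let $y_j(s)$ be its probability of ending in the given set from state $s$ at time $j$, and let $z(\theta)$ be this probability from the initial state. The rows of $A'_j-A_j$ sum to zero, so
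$$\frac{dz}{d\theta}=\sum_j\sum_{s,s'}\pi_{j-1}(s)\,(A'_j-A_j)(s,s')\,\big(y_j(s')-y_{j-1}(s)\big).$$
By (4) we have $|A'_j-A_j|\le\delta(A_j^\theta+\sigma)$. Lemma 6 then gives
$$\Big|\frac{dz}{d\theta}\Big|\le\delta\Big((56\ell)^k\big(z(\theta)+\tau\big)+N(k+1)\sigma\Big)\le\gamma\big(z(\theta)+\tau\big).$$
Hence $z+\tau$ and $z'+\tau$ differ by a factor of at most $e^\gamma$. The same argument applies to the complementary set of final states. Since $e^\gamma\le1+2\gamma\le2$, we obtain
$$z'\ge e^{-\gamma}z-\tau\qquad\text{and}\qquad z'\ge z-2\gamma(1-z)-\tau.$$

If $z\le1/2$, then $z^{4\gamma}\le2^{-4\gamma}\le e^{-\gamma}$, and the first inequality gives the claim.

If $z\ge1/2$, we use $z^{4\gamma}\le1-4\gamma(1-z)$, which holds because $4\gamma\le1$. It gives $z^{1+4\gamma}\le z-2\gamma(1-z)$, and the second inequality gives the claim. □

### 3.4. The algorithm

The algorithm makes passes with an integer guess $\lambda\ge1$ for the gap $g$. A pass uses the numbers
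$$R=(\lceil\log N\rceil+1)^2,\qquad\gamma=\frac{\epsilon}{16R\lambda},\qquad\tau=\frac{\epsilon\,2^{-\lambda}}{4NR},$$
$$\ell=\Big\lceil\log\frac{N^2}{\tau}\Big\rceil,\qquad\delta=\frac{\gamma}{1+(56\ell)^k},\qquad\sigma=\frac{\tau}{N(k+1)}.\tag{5}$$
They satisfy the conditions of Lemma 7.

The *cell* of a matrix $A$ is the array of integers
$$\big\lfloor\log_{1+\delta}\big(1+A(s,s')/\sigma\big)\big\rfloor.$$
It includes the column of the state *failed*. Two matrices in the same cell satisfy (4).

For every segment we build a *table* of assignments to the variables that it controls, each stored with its exact matrix. The table is selected from the following *candidates*.

- At level 0 the segment is a node $v$. A candidate combines a value of $v$, if $v\in\mathbf H$, with an entry of the last table of the path of the light child of $v$, if there is such a child. Its matrix is given by (3).
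- At level $r>0$ the segment consists of two segments of level $r-1$. A candidate combines one entry from each of their tables, and its matrix is the product of theirs. If the segment consists of only one segment of level $r-1$, it inherits that table.

**Algorithm 1** Compute an approximate MAP explanation

```
Approximate-MAP(B, H, e, ε)
  compute the functions u_v and ψ_v, the heavy paths and the segments
  for λ = 1, 2, 4, ... do
    set δ and σ according to (5)
    for j = ⌊log N⌋ down to 0 do
      for r = 0 to ⌈log N⌉ do
        for each segment of level r on a path of depth j do
          generate its candidates
          keep one candidate from each occupied cell
    let h maximize F in the last table of the path of the root
    if F(h) ≥ 2^(−λ) then return h
```

**Lemma 8.** *If $F^*\ge2^{-\lambda}$, the pass for $\lambda$ finds an explanation $\mathbf h$ with $F(\mathbf h)\ge(1-\epsilon)F^*$.*

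*Proof.* Call the treatment of one pair $(j,r)$ a *round*. There are at most $R$ rounds. We start from an optimal explanation and modify it round by round, keeping the following invariant: before a round, the restriction of the current explanation to each segment of that round is a candidate for that segment.

During the round, we replace each of these restrictions by the table entry in the same cell. The segments of a round control disjoint sets of variables, so the replacements are compatible. The invariant holds in the first round, and the definition of the candidates preserves it. At the end, the current explanation is in the last table of the path of the root.

Consider one round $(j,r)$. Use primes for quantities after the round, and put $\alpha=1+4\gamma$. Let $T$ be the set of top nodes of the paths of depth $j$. For $v\in T$, apply Lemma 7 to the matrices of the level-$r$ segments on the path of $v$. This gives, for every state $s$,
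$$b'_v(s)\ge b_v(s)^\alpha-\tau.$$

The subtrees of the nodes in $T$ are disjoint, and they contain all variables that were changed. Let $O$ be the event that no node outside these subtrees fails. On this event, let $X_v$ be the state passed to $v\in T$. The round changes neither the probability of $O$ nor the joint distribution of the $X_v$ on $O$. Given these states, the subtrees run independently. All factors below lie in $[0,1]$, so
$$F'=\mathbb E\Big[\mathbf 1_O\prod_{v\in T}b'_v(X_v)\Big]\ge\mathbb E\Big[\Big(\mathbf 1_O\prod_{v\in T}b_v(X_v)\Big)^{\alpha}\Big]-N\tau\ge F^\alpha-N\tau.$$
The last step is Jensen's inequality. Note that the exponent $\alpha$ does not depend on the number of subtrees.

The map $z\mapsto z^\alpha$ is increasing and $\alpha$-Lipschitz on $[0,1]$. After all rounds, the success probability is therefore at least
$$(F^*)^{\alpha^R}-NR\,\tau\,\alpha^R.$$
By (5), $\alpha^R\le e^{\epsilon/(4\lambda)}\le1+\epsilon/(2\lambda)\le2$. Since $F^*\ge2^{-\lambda}$, the first term is at least $F^*2^{-\epsilon/2}\ge(1-\epsilon/2)F^*$. The subtracted term is at most $\epsilon2^{-\lambda}/2\le\epsilon F^*/2$. □

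*Proof of Theorem 4.* If Algorithm 1 returns $\mathbf h$ in the pass for $\lambda$, then $F^*\ge F(\mathbf h)\ge2^{-\lambda}$. By Lemma 8 the output is correct. If $\lambda\ge g+1$, the same lemma gives $F(\mathbf h)\ge F^*/2\ge2^{-\lambda}$, and the algorithm stops. So every pass has $\lambda\le2(g+1)$.

Put $L=2+g+\log(n/\epsilon)$. There are $O(\log L)$ passes. In each of them $\lambda$ and $\ell$ are $O(L)$, and $R=O(L^2)$. It follows that $1/\delta\le L^{O(k)}/\epsilon$ and $\ln(1+1/\sigma)=O(L+\log k)$. Each integer in a cell thus takes at most
$$Q=1+\log_{1+\delta}(1+1/\sigma)\le L^{O(k)}/\epsilon$$
values.

The row of the state *failed* is constant, so a table has at most $Q^{k(k+1)}$ entries. A segment has at most $cQ^{2k(k+1)}$ candidates. For each candidate we compute the matrix, find its cell by binary search among precomputed thresholds, and look the cell up in a search tree. This takes $O(k^3+k^4\log Q)$ operations. Assignments are stored as pointers to their parts.

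Apart from inherited tables, a pass builds fewer than $2N$ tables. The preprocessing takes $n\cdot k^{O(1)}$ operations. The total is $n\cdot L^{O(k^3)}\epsilon^{-O(k^2)}$.

Finally, every matrix entry is an integer polynomial that is multilinear in the numbers $\psi_v(s,x)$, and its value lies in $[0,1]$. Its length is therefore polynomial in $k$ and the input size. The thresholds have length polynomial in $Q$ and the input size. Counting bit operations adds only a factor polynomial in these quantities. □

### 3.5. Discussion

Proposition 3 holds for all partitions at once. Algorithm 1 thus runs within the bound given by the best partition, without searching for one. Votes are used only in the analysis. No variable is sampled or discarded, so the guarantee holds on every instance. If new evidence makes more variables relevant, only the running time is affected.

Decisiveness enters through $\log(1/d)$, so $d$ may be very small. The bound in terms of spread is useful when explanations are long. Two votes may then almost never agree completely. But if they differ in $n^{o(1)}$ variables on average and $|\mathbf I^+|=n^{o(1)}$, the algorithm is still almost linear for fixed $c$, $t$ and $\epsilon$. Similarly, it is almost linear for $p=2^{-n^{o(1)}}$, whereas the exact algorithm of [3] has $\log p/\log(1-p)$ in its exponent.

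There are also limits. The exponent $O(k^3)$ is large, and we make no claim about practical running times. When $g$ is of order $n$, our algorithm is polynomial for fixed $c$ and $t$ but does not improve on [5].

## 4. Sources of Complexity

We now show that no parameter in $\{c,t,1/\epsilon,\rho\}$ is superfluous. The reductions use familiar ingredients. The clause selector and the amplification by copies come from [16], and maximizing a probability of the form $z(1-z)$ comes from [5]. Part (c) is essentially due to [1].

**Theorem 9.**

*(a) Exact MAP is NP-hard for $c=2$, $t\le4$ and $\rho\le1$.*

*(b) With unbounded cardinality, Approximate MAP is NP-hard for $\epsilon=1/10$, $t\le1$ and $\rho\le3$.*

*(c) With unbounded treewidth, Approximate MAP is NP-hard for $\epsilon=1/2$, $c=2$ and $\rho=0$.*

*(d) Assume ETH. For $c=2$ and $\epsilon=1/2$, no algorithm solves Approximate MAP on networks of treewidth at most $t$ in time $f(t)\,|x|^{o(2^t)}$, for any function $f$. This remains true if the uniform decisiveness for $\mathbf I^+=\varnothing$ exceeds $0.99$.*

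### 4.1. Construction

Parts (a) and (d) use a network that tests linear equations. Let
$$y_r(\mathbf h)=a_{r0}+\sum_{j=1}^\nu a_{rj}h_j,\qquad r=1,\dots,2^\kappa,$$
be affine forms in $\mathbf h\in\{0,1\}^\nu$, with integer coefficients. Let $B$ be a positive integer with $|a_{rj}|\le B/2$ for all $r$ and $j$.

The network has $\kappa$ uniform intermediate root bits, which encode $r$, and uniform explanation roots $H_1,\dots,H_\nu$. It also has a chain of intermediate bits $V_0,\dots,V_\nu$.

- The bit $V_0$ equals 1 with probability $1/2+a_{r0}/(2B)$.
- For $j\ge1$, the bit $V_j$ copies $V_{j-1}$ with probability $j/(j+1)$. Otherwise it equals 1 with probability $1/2+a_{rj}h_j/(2B)$.

By induction on $j$, the chain computes a running average, so
$$\Pr(V_\nu=1\mid r,\mathbf h)=\frac12+\frac{y_r(\mathbf h)}{2B(\nu+1)}.$$

We add a second chain $V'_0,\dots,V'_\nu$ with the same tables. The single evidence variable is observed to be true. It is true with probability $3/4$ if $V_\nu\ne V'_\nu$, and with probability $1/4$ otherwise. The chains are independent given $r$ and $\mathbf h$, which gives
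$$\Pr(\mathbf e\mid\mathbf h)=\frac12\Big(1-\frac1J\sum_ry_r(\mathbf h)^2\Big),\qquad J=2^{\kappa+1}B^2(\nu+1)^2.\tag{6}$$

All table entries are positive. The bags that consist of the selector bits and $H_j,V_{j-1},V'_{j-1},V_j,V'_j$ show that the treewidth is at most $\kappa+4$.

### 4.2. Hardness proofs

*Proof of Theorem 9.* (a) Take $\kappa=0$, and let $y_1(\mathbf h)=0$ be an instance of Subset Sum. By (6), a MAP explanation solves it if it is solvable. Choose $B=4\nu\max_j|a_{1j}|$. Changing $h_j$ from 0 to 1 multiplies an entry of the table of $V_j$ or $V'_j$ by at most $1+1/(4\nu)$. Hence $\Pr(\mathbf h,\mathbf i,\mathbf e)\le e^{1/2}\Pr(\mathbf 0,\mathbf i,\mathbf e)$ for all $\mathbf h$ and $\mathbf i$. Summing over $\mathbf i$ gives $\rho\le1$.

(b) Take a formula with $\nu$ variables and $M$ clauses, each on three distinct variables. Let the explanation variables be $\nu$ uniform root bits. The only intermediate variable $I$ is a uniform root with $7M$ values, one for each pair of a clause and a satisfying assignment to its three variables. For each $j$, an observed child of $I$ and $H_j$ states that the two do not conflict.

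The treewidth is at most 1. If $\mathbf h$ satisfies $S$ clauses, then $\Pr(\mathbf h,\mathbf e)=2^{-\nu}S/(7M)$. The numerator in Definition 1 is $2^{-\nu}$, and some $\mathbf h$ has $S\ge7M/8$, so $\rho\le3$. Approximating the maximum of $S$ within any constant factor above $7/8$ is NP-hard [9].

(c) Represent a Boolean formula by uniform input bits and deterministic binary gates, and let all of these be explanation variables. Add an observed child of the output gate, with likelihood 1 if the output is true and $1/4$ otherwise. There are no intermediate variables, so $\rho=0$. If the formula is satisfiable, every explanation with at least half the maximum probability satisfies it.

(d) The standard reduction from 3-SAT to 1-in-3-SAT is linear. So, under ETH, there is a $\zeta>0$ such that the following problem cannot be solved in time $O(2^{\zeta M})$: decide whether $M$ equations of the form $l_1+l_2+l_3=1$ have a common solution. Here the $l_i$ are literals $h_j$ or $1-h_j$ over $\nu\le3M$ Boolean variables.

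Fix $\kappa$, and split the equations into $2^\kappa$ groups of size at most $q=\lceil M/2^\kappa\rceil$. Let $y_r$ be the sum of the residuals $l_1+l_2+l_3-1$ in group $r$, weighted by $1,3,\dots,3^{q-1}$. Residuals lie in $\{-1,0,1,2\}$, so a non-zero residual is not divisible by 3. Hence $y_r=0$ exactly when all equations of the group hold. We may take $B=3^{q+1}$.

Form the disjoint union of $J$ copies of the network of Section 4.1. If the system is solvable, the optimum is $P_0=2^{-(\nu+1)J}$. By (6), an explanation that solves the system in none of the copies has joint probability at most $(1-1/J)^JP_0\le P_0/e$.

Now add eight intermediate root bits, each equal to 1 with probability $\beta=P_0/1000$, as parents of all explanation variables. If all eight are 0, the explanation variables are uniform as before. Otherwise they all equal 0. Every assignment to $\mathbf I$ in which one of the eight bits is 1 votes for $\mathbf 0$. So the uniform decisiveness is at least $(255/256)^2>0.99$.

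The new bits multiply each $\Pr(\mathbf h,\mathbf e)$ by $(1-\beta)^8$ and add at most $8\beta$ to it. If the system is solvable, an explanation with at least half the maximum probability must therefore still solve it in some copy. This can be checked directly.

The final network has treewidth at most $\kappa+12$. For fixed $\kappa$, its size is at most $9^{M/2^\kappa}M^{O(1)}$. An algorithm with running time $f(t)|x|^{a(t)}$ would thus decide the system in time $9^{Ma(\kappa+12)/2^\kappa}M^{O(1)}$. If $a(t)=o(2^t)$, this is $O(2^{\zeta M})$ for a large enough $\kappa$, a contradiction. □

### 4.3. Discussion

Part (a) shows that low relevance does not by itself make a network trivial: approximation is needed even when $\rho\le1$.

Binary networks have $\rho\le n$ by Proposition 3. So part (d) excludes, under ETH, a running time of $f(t)(2+\rho)^{o(2^t)}|x|^{O(1)}$. For binary networks, the best possible exponent of $\rho$ therefore lies between order $2^t$ and order $8^t$.

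Part (d) also explains why we weight the votes. Uniform votes are dominated by assignments that may have negligible probability. High uniform decisiveness helps in finding the most frugal explanation [12], but it does not make MAP fixed-parameter tractable to approximate.

## 5. Conclusion

We have shown that, for bounded treewidth and cardinality, the cost of finding a near-optimal explanation is governed by the relevance of the intermediate variables. The number of variables contributes only an almost linear factor, and relevance contributes a polynomial one. The relevant variables need not be identified. Within this class of networks, tractability, sensitivity to the whole network and closeness to the MAP explanation, the three aims of [12], can be achieved together.

Two questions remain. The first is the true exponent of $\rho$ between our upper and lower bounds. The second is empirical: how coarse can the cells of Algorithm 1 be on benchmark networks? Our precision is chosen for the worst case, and much smaller tables may suffice in practice.

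## Appendix: The variation of a Markov chain with few states

We prove Lemma 6. The use of collisions follows Brody and Verbin [4]. Fixing alternate blocks to lower the number of states follows Steinberger [19]; see also [20].

*Proof of Lemma 6.* Fix $N$, $\tau$ and $\ell$, and note that $N^2e^{-\ell}\le\tau$. Call $\sum_j\mathbb E|Y_j-Y_{j-1}|$ the *variation* of the chain. Put $w_1=0$, and $w_K=(56\ell)^{K-1}$ for $K\ge2$. We show by induction on $K$ that the variation is at most $w_K(\mathbb EZ+\tau)$. For $K=1$ the variable $Z$ is constant, so let $K\ge2$.

*Step 1: collisions.* After adding unreachable states, we may assume that every state set is $\{1,\dots,K\}$. Let $A_j$ be the transition matrices. Take independent uniform numbers $\xi_j\in(0,1]$, and define random maps
$$G_j(s)=\min\Big\{s':\sum_{s''\le s'}A_j(s,s'')\ge\xi_j\Big\}.$$
We realize the chain as $X_j=G_j(X_{j-1})$. Let $\mathcal F_j$ be generated by $G_1,\dots,G_j$. Then $Y_j=\mathbb E[Z\mid\mathcal F_j]$, and $Y_j$ is a function of $X_j$.

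Each $G_j(s)$ is non-decreasing in $\xi_j$. If two values of $\xi_j$ both give bijections, one of these dominates the other pointwise. Their values have the same sum, so they are equal. Thus $G_j$ takes at most one injective value.

Let $C_j$ be the indicator that $G_j$ is not injective, and put $q_j=\mathbb EC_j$ and $D_j=Y_j-Y_{j-1}$. Given $\mathcal F_{j-1}$, the increment $D_j$ has mean zero and is constant on the event $C_j=0$. Therefore
$$\mathbb E\big[|D_j|(1-C_j)\mid\mathcal F_{j-1}\big]=\big|\mathbb E[D_jC_j\mid\mathcal F_{j-1}]\big|,$$
which implies
$$\mathbb E|D_j|\le2\,\mathbb E\big[|D_j|C_j\big].\tag{7}$$

*Step 2: blocks.* Divide the steps into consecutive blocks $B_1,\dots,B_J$, closing a block as soon as the sum of its $q_j$ reaches $\ell$. This sum is at most $\ell+1\le2\ell$ in every block. It is at least $\ell$ in every block except possibly the last.

For a block $B$, put $\Delta_B=\sum_{j\in B}D_j$ and $C_B=\sum_{j\in B}C_j$. For $j\in B$ we have $D_j=\mathbb E[\Delta_B\mid\mathcal F_j]-\mathbb E[\Delta_B\mid\mathcal F_{j-1}]$. The indicator $C_j$ is $\mathcal F_j$-measurable and independent of $\mathcal F_{j-1}$. Hence
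$$\mathbb E\big[|D_j|C_j\big]\le\mathbb E\big[|\Delta_B|C_j\big]+q_j\,\mathbb E|\Delta_B|.\tag{8}$$

The $C_j$ are independent, so $\mathbb Ee^{C_B}\le e^{2(e-1)\ell}\le e^{4\ell}$. The event $C_B>5\ell$ thus has probability at most $e^{-\ell}$. Since $|\Delta_B|\le1$ and $C_B\le|B|$, we get
$$\mathbb E\big[|\Delta_B|C_B\big]\le5\ell\,\mathbb E|\Delta_B|+|B|e^{-\ell}.$$
Summing (7) and (8) over all steps gives
$$\sum_j\mathbb E|D_j|\le14\ell\sum_{a=1}^J\mathbb E|\Delta_{B_a}|+2\tau.\tag{9}$$

*Step 3: alternate blocks.* Every block satisfies $\mathbb E|\Delta_B|\le2\,\mathbb EZ$. We use this for the last two blocks.

Let $\mathcal A$ be the set of indices $a\le J-2$ of one parity, and suppose it is not empty. Let $\mathcal G$ be generated by the maps in the blocks of the other parity. Let $Z^*$ be the value of $Y$ at the end of block $B_{1+\max\mathcal A}$, so that $\mathbb EZ^*=\mathbb EZ$.

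Condition on $\mathcal G$. The state at the start of the first block in $\mathcal A$ is then fixed. Together with the states at the ends of the blocks $B_{a+1}$, $a\in\mathcal A$, it forms a Markov chain with at most $N$ steps. The variable $Z^*$ is a function of the last state of this chain.

Suppose that each of these blocks $B_{a+1}$ contains a non-injective map. Then the state at its end lies in a set of size at most $K-1$ that is determined by $\mathcal G$, and the induction hypothesis applies to the conditional chain.

A given block $B_{a+1}$ contains no such map with probability $\prod_{j\in B_{a+1}}(1-q_j)\le e^{-\ell}$. So the supposition fails with probability at most $Ne^{-\ell}$, and in that case the variation is still at most $N$. Averaged over $\mathcal G$, the variation of the conditional chain is thus at most $w_{K-1}(\mathbb EZ+\tau)+\tau$.

Let $\mathcal H_a$ be generated by the maps in $B_1,\dots,B_a$. The increment of the conditional chain that belongs to $a\in\mathcal A$ is
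$$\Delta_a^*=\mathbb E[Z^*\mid\mathcal G,\mathcal H_a]-\mathbb E[Z^*\mid\mathcal G,\mathcal H_{a-1}].$$
The maps in $B_a$ are independent of $\mathcal G$ and $\mathcal H_{a-1}$ jointly, so $\mathbb E[\Delta_a^*\mid\mathcal H_a]=\Delta_{B_a}$. By Jensen's inequality,
$$\sum_{a\in\mathcal A}\mathbb E|\Delta_{B_a}|\le\sum_{a\in\mathcal A}\mathbb E|\Delta_a^*|\le w_{K-1}(\mathbb EZ+\tau)+\tau.$$

Inserting both parities and the last two blocks into (9), we find that the variation is at most
$$14\ell\big(4\,\mathbb EZ+2w_{K-1}(\mathbb EZ+\tau)+2\tau\big)+2\tau\le28\ell\,(w_{K-1}+2)(\mathbb EZ+\tau).$$
Since $28\ell(w_{K-1}+2)\le w_K$ for all $K\ge2$, this completes the induction. □
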